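\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\lexg}{>_{\rm lex}}
\newcommand{\lexge}{\geq_{\rm lex}}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Quadratic and polynomial Lyapunov pairs for dissipative\\ first-order evolution differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
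\maketitle

\begin{abstract}
We prove converse Lyapunov theorems for $\dot x\in f(x)-Ax$, with $A$ maximally monotone and $f$ Lipschitz, in the dissipative case where $A-f$ is monotone. In $\R^n$, an equilibrium is asymptotically stable if and only if the squared distance to it, followed by at most $n$ linear forms and one quadratic form, decreases strictly in the lexicographic order. This requires no regularity of $A$. When $A-f$ is also semialgebraic, asymptotic stability is equivalent to the existence of a global, strongly convex, polynomial strict Lyapunov function; for non-isolated equilibria we obtain a semialgebraic one. For passive linear complementarity systems with positive definite storage, the functions $\ip{Px}{x}+\|x\|\ip qx$ suffice. In a Hilbert space with compact resolvent, asymptotic stability is characterized by quadratic Lyapunov functions on compact sets that avoid the equilibrium, for bounded velocities.

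\medskip\noindent
\textbf{Keywords} Evolution differential inclusions, maximally monotone operator, Lyapunov pair, converse theorem, Matrosov functions, semialgebraic set, complementarity system.

\noindent\textbf{Mathematics Subject Classification} 37B25, 47J35, 93D30
\end{abstract}

\section{Introduction}

Many models in circuit theory, mechanics and optimization have a nonsmooth or multivalued right-hand side. A standard example is the linear complementarity system (LCS)
\begin{equation}\label{lcs}
\dot x=\mathsf Ax+\mathsf Bu,\qquad 0\le u\perp \mathsf Cx+\mathsf Du\ge0,
\end{equation}
which describes linear networks with ideal diodes. Its stability is commonly studied with piecewise quadratic functions \cite{CPS}. A general framework for such models is the inclusion
\begin{equation}\label{id}
\dot x(t)\in f(x(t))-Ax(t),\qquad x(0)\in\cl(\dom A),
\end{equation}
where $A$ is maximally monotone on a real Hilbert space $H$ and $f$ is Lipschitz on $\cl(\dom A)$. Given $a\ge0$, two functions $V$ and $W\geq0$ form an \emph{$a$-Lyapunov pair} if every solution satisfies
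\[
e^{at}V(x(t))+\int_0^tW(x(\tau))\,d\tau\le V(x(0))\qquad\text{for all }t\ge0 .
\]

Our starting point is the paper \cite{AHT13} of Adly, Hantoute and Th\'era. Like \cite{KS,AHT12,AHN}, it seeks criteria, written in terms of $A$ and $f$ only, for lower semicontinuous functions to form such a pair. This large class is chosen because nonsmooth systems are expected to need nonsmooth Lyapunov functions. A criterion tests a given candidate, but it does not say where to find one. We therefore ask how small a class of candidates is enough.

The classical converse theorems, such as \cite{CLS}, build a smooth function from the solutions. Exponentially stable smooth equations have polynomial Lyapunov functions on bounded sets \cite{Peet}. When $A$ is the normal cone to a convex cone and \eqref{id} is exponentially stable, Souaiby, Tanwani and Henrion \cite{STH} obtain a $C^1$ Lyapunov function, and a rational one of unspecified degree if $f$ is homogeneous. There are strong obstructions to going further. An asymptotically stable polynomial vector field may have no polynomial Lyapunov function, even locally \cite{AKP,AE}, and stability of polynomial vector fields is undecidable \cite{Korda,SLL}.

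We show that much more is true in the \emph{dissipative case}, that is, when
\begin{equation}\label{diss}
A-f\ \text{ is monotone.}
\end{equation}
This case contains passive LCS, linear oscillators with monotone friction, and the saddle point dynamics of convex programming. The squared distance to an equilibrium is then nonincreasing, but in general it does not decrease strictly. Write $A$ for $A-f$ and let $0$ be an equilibrium. Our results are the following.

\begin{enumerate}
\item If $A$ has compact resolvent, asymptotic stability is equivalent to the existence of a quadratic strict Lyapunov function on each compact subset of $H\setminus\{0\}$, for each bound on the velocities (Theorem \ref{hilbert}).
\item If $\dim H=n$, it is equivalent to the existence of vectors $q_1,\dots,q_k$, $k\le n$, and a symmetric matrix $P$ such that the first nonzero entry of
\[
\big(\ip xv,\ \ip{q_1}v,\dots,\ip{q_k}v,\ \ip{Px}v\big)
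\]
exists and is positive whenever $v\in Ax$ and $x\ne0$ (Theorem \ref{finite}). Thus Lyapunov's finite certificate for stable matrices has a counterpart for every maximally monotone operator on $\R^n$.
\item If $A$ is also semialgebraic, it is equivalent to the existence of a global Lyapunov pair $(V,\|x\|^{2N})$ in which $V$ is a strongly convex \emph{polynomial}. For non-isolated equilibria, convergence of all solutions is characterized by a semialgebraic pair (Theorem \ref{poly}).
\item An asymptotically stable passive LCS with positive definite storage has an exponential Lyapunov function $\ip{Px}x+\|x\|\ip qx$, where $\|\cdot\|$ is the energy norm (Corollary \ref{corlcs}). This family has $n(n+3)/2$ parameters, whatever the number of diodes.
\end{enumerate}

Each of these results rests on the absence of sinusoidal solutions. That this absence characterizes stability is not claimed as new. It is close to the description of $\omega$-limit sets by Dafermos and Slemrod \cite{DS}, by Holding and Lestas \cite{HL} for saddle point dynamics, and by Duvall and Sontag \cite{DuS} for smooth nonexpansive flows. Our contribution is the Lyapunov functions.

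Lexicographic decrease is the hypothesis of the nested Matrosov theorem \cite{LPPT}, and weighted sums of given Matrosov functions are a known way to obtain strict Lyapunov functions \cite{MM}. The point here is that such functions always exist, with degree at most two. We also use Fitzpatrick's convexification of a monotone graph \cite{Fitz}, lexicographic separation \cite{HW} as in facial reduction \cite{BW}, and a Hahn--Banach argument in the manner of Sullivan \cite{Sul}.

Section \ref{tools} collects the tools. Section \ref{local} treats Hilbert spaces, and Section \ref{fin} contains the global finite-dimensional results. Section \ref{examples} gives examples which delimit the statements.

\section{Notation and main tools}\label{tools}

We write $\co S$, $\overline{\co}\,S$, $\ri S$ and $\spn S$ for the convex hull, closed convex hull, relative interior and linear span of $S$. The distance to $S$ is $d(\cdot,S)$, and $\pi_S$ is the projection onto a closed convex set $S$. Operators are identified with their graphs. A vector $g\in\R^m$ satisfies $g\lexg0$ if it is nonzero and its first nonzero entry is positive; $g\lexge0$ also allows $g=0$.

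Under \eqref{diss} the operator $A-f$ is maximally monotone. Indeed, for small $\lambda>0$ and any $y$, the map $x\mapsto(I+\lambda A)^{-1}(y+\lambda f(x))$ is a strict contraction of $\cl(\dom A)$, so $I+\lambda(A-f)$ is onto. From now on we absorb $f$ into $A$ and study
\begin{equation}\label{inc}
\dot x\in-Ax,\qquad\text{with }\ 0\in Z:=A^{-1}(0).
\end{equation}

The following facts can be found in \cite{Brezis}. The set $Z$ is closed and convex. The resolvent $J=(I+A)^{-1}$ and the map $G=I-J$ are nonexpansive, $Gx\in A(Jx)$, and $Gx=0$ exactly on $Z$. Solutions starting in $\dom A$ are Lipschitz on $[0,\infty)$. The distance between two solutions is nonincreasing, and solutions starting in $\cl(\dom A)$ are defined by continuity. In particular the origin is Lyapunov stable. We call it \emph{asymptotically stable} if every solution converges to it in norm.

Let $V$ be locally Lipschitz, let $W\ge0$ be continuous, and put
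$D^+V(x;u)=\limsup_{t\downarrow0}t^{-1}(V(x+tu)-V(x))$. If
\begin{equation}\label{crit}
D^+V(x;-v)+aV(x)+W(x)\le0\qquad\text{for all }(x,v)\in A,
\end{equation}
then $(V,W)$ is an $a$-Lyapunov pair. To see this, differentiate $e^{at}V(x(t))$ almost everywhere along a Lipschitz solution, and pass to the other solutions by continuity. Our global pairs will satisfy \eqref{crit} on the whole graph, including boundary points of the domain.

A solution is \emph{harmonic} if it has the form $c+\xi\cos\omega t+\zeta\sin\omega t$; constant solutions are included. The set of \emph{lossless pairs} is
\[
\cN:=\{(x,v)\in A\mid\ip xv=0\}.
\]
The norm of a harmonic solution is periodic and nonincreasing, hence constant. So $(x(t),-\dot x(t))\in\cN$ along it.

The set $\cN$ need not be convex. The next lemma is a substitute for convexity.

\begin{lemma}\label{fitz}
Let $(x,v)\in\overline{\co}\,\cN$.
\begin{itemize}
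\item[(a)] If $\ip xv\ge0$, then $(x,v)\in\cN$. In particular, $v=0$ implies $x\in Z$.
\item[(b)] If $-(x,v)\in\overline{\co}\,\cN$, then $(x,v)\in\cN$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $(y,u)\in A$. By monotonicity, the affine inequality
\begin{equation}\label{aff}
\ip yv+\ip xu\le\ip yu
\end{equation}
holds for $(x,v)\in\cN$, hence for $(x,v)\in\overline{\co}\,\cN$. It can be written $\ip{y-x}{u-v}\ge\ip xv$. If $\ip xv\ge0$, maximality gives $(x,v)\in A$, and the choice $(y,u)=(x,v)$ then gives $\ip xv=0$. This proves (a).

By \eqref{aff}, $\ip yv+\ip xu\le0$ for all $(y,u)$ in $\cN$, hence in $\overline{\co}\,\cN$. Taking $(y,u)=-(x,v)$ gives $\ip xv\ge0$, so (b) follows from (a).
\end{proof}

\begin{lemma}\label{lexsep}
Let $\mathcal V\subset\R^n$ be a convex cone containing $0$, not necessarily closed. There are $q_1,\dots,q_k$, $0\le k\le n$, such that $(\ip{q_j}v)_{j\le k}\lexge0$ for all $v\in\mathcal V$, with equality exactly on $\mathcal V\cap(-\mathcal V)$.
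\end{lemma}

\begin{proof}
If $\mathcal V$ is a subspace, take $k=0$. Otherwise $0\notin\ri\mathcal V$, so some nonzero $q_1\in\spn\mathcal V$ is nonnegative on $\mathcal V$. The cone $\mathcal V\cap q_1^\perp$ has smaller dimension and contains the same lines through $0$. Proceed by induction.
\end{proof}

The last lemma turns lexicographic positivity into a single inequality. We use the Tarski--Seidenberg theorem, and the fact that a positive semialgebraic function on $(0,1/2]$ dominates some power $\tau^r$ near $0$ \cite[Sections 2.2 and 2.6]{BCR}.

\begin{lemma}\label{weights}
Let $\Gamma\subset\R^p$ be closed, and let $\sigma:\Gamma\to[0,1/2]$ and $g_0,\dots,g_m:\Gamma\to\R$ be continuous. Assume that $[\sigma\ge\tau]$ is compact for each $\tau>0$ and that $(g_0,\dots,g_m)\lexg0$ on $[\sigma>0]$.
\begin{itemize}
\item[(a)] For each $\tau>0$ there are $\varepsilon_j>0$ such that $g_0+\sum_{j=1}^m\varepsilon_jg_j>0$ on $[\sigma\ge\tau]$.
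\item[(b)] If all the data are semialgebraic, there are positive integers $N_j$ and $N$ such that $g_0+\sum_{j=1}^m\sigma^{N_j}g_j\ge\sigma^N$ on $[\sigma>0]$.
\end{itemize}
\end{lemma}

\begin{proof}
We first prove (b). Let $\Gamma_j$ be the subset of $[\sigma>0]$ where $g_0=\dots=g_{j-1}=0$. We construct, by descending induction, continuous semialgebraic functions $h_j$ that are positive on $\Gamma_j$. Start with $h_m=g_m$.

Suppose $h_{j+1}$ is given. On $\Gamma_j$ we have $g_j\ge0$, and $g_j>0$ wherever $h_{j+1}\le0$. Let $\eta(\tau)$ be the smaller of $1$ and the infimum of $g_j/(1+|h_{j+1}|)$ over the compact set
\[
\Gamma_j\cap[h_{j+1}\le0]\cap[\sigma\ge\tau].
\]
Then $\eta$ is positive, nondecreasing and semialgebraic. Hence $\eta(\tau)\ge\tau^r$ on all of $(0,1/2]$ for a large integer $r$. The function $h_j=g_j+\sigma^rh_{j+1}$ is therefore positive on $\Gamma_j$.

The same growth argument, applied to the infimum of $h_0$ over $[\sigma\ge\tau]$, gives $h_0\ge\sigma^N$. For (a), run the induction on the fixed set $[\sigma\ge\tau]$, with the constant $\eta(\tau)$ in place of $\sigma^r$.
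\end{proof}

\section{Local quadratic Lyapunov functions in Hilbert spaces}\label{local}

In this section $H$ is arbitrary. Condition (ii) below says that the quadratic polynomial
\[
Q(x)=\tfrac\lambda2\|x\|^2+\tfrac12\ip{Px}x+\ip qx
\]
decreases at rate at least one as long as a solution stays in $K$ with speed at most $m$.

\begin{theorem}\label{hilbert}
Let $A$ be maximally monotone on $H$, with $0\in A0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] the only harmonic solution of \eqref{inc} is $0$;
\item[(ii)] for every compact $K\subset H\setminus\{0\}$ and every $m>0$ there are $\lambda\ge0$, $q\in H$ and a self-adjoint operator $P$ of finite rank such that
\[
\ip{\lambda x+Px+q}{v}\ge1\qquad\text{for all }(x,v)\in A\text{ with }x\in K,\ \|v\|\le m .
\]
\end{itemize}
If $J$ maps bounded sets to relatively compact sets, they are also equivalent to:
\begin{itemize}
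\item[(iii)] the origin is asymptotically stable.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\implies$(ii). Let $\Gamma=\{(x,v)\in A\mid x\in K,\ \|v\|\le m\}$, which we may assume nonempty. It is compact for the norm topology in $x$ and the weak topology in $v$. The functions $\ip{\lambda x+Px+q}v$, with $\lambda\in\R$ and $P,q$ as in (ii), form a linear subspace of $C(\Gamma)$. Since $\ip xv\ge0$ on $\Gamma$, it suffices to find a strictly positive function in this subspace.

Suppose there is none. By the Hahn--Banach and Riesz theorems, a Radon probability measure $\mu$ on $\Gamma$ annihilates the subspace. Thus, with vector integrals understood weakly,
\begin{equation}\label{mom}
\int\ip xv\,d\mu=0,\qquad\int v\,d\mu=0,\qquad\int\ip ex\ip ev\,d\mu=0\quad\text{for all }e\in H .
\end{equation}
The first identity shows that $\mu$ is supported in $\cN$. Its barycenter $(\bar x,0)$ lies in $\overline{\co}\,\cN$. By Lemma \ref{fitz}(a), $\bar x\in Z$, and so $\bar x=0$ by (i).

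Define bounded linear operators by
\[
\Sigma e=\int\ip ex\,x\,d\mu,\qquad Ce=\int\ip ex\,v\,d\mu .
\]
The last identity in \eqref{mom} says that $C^*=-C$. For $\|e\|$ small, $(1\pm\ip ex)\mu$ are probability measures on $\cN$ with barycenters $\pm(\Sigma e,Ce)$. Lemma \ref{fitz}(b) yields
\begin{equation}\label{lin}
(\Sigma e,Ce)\in\cN\qquad\text{for all small }e .
\end{equation}
Hence $\ip{\Sigma e}{Ce}=0$ for all $e$. This means that $\Sigma C+C^*\Sigma=0$, that is, $\Sigma C=C\Sigma$.

The operator $\Sigma$ is self-adjoint and nonnegative, with trace $\int\|x\|^2d\mu\in(0,\infty)$. So it has an eigenvalue $\kappa>0$ with a finite-dimensional eigenspace, and $C$ leaves this eigenspace invariant. On it $S=C/\kappa$ is skew, and $Sy\in Ay$ for small $y$ by \eqref{lin}. A complex eigenvector of $S$ provides $\xi\ne0$, $\zeta$ and $\omega\in\R$ with $S\xi=-\omega\zeta$ and $S\zeta=\omega\xi$. For small $\varepsilon>0$, the function
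\begin{equation}\label{circle}
x(t)=\varepsilon(\xi\cos\omega t+\zeta\sin\omega t)
\end{equation}
satisfies $\dot x=-Sx\in-Ax$. This contradicts (i).

(ii)$\implies$(i). A nonzero harmonic solution has bounded speed and a compact range that misses $0$. By (ii), some $Q$ decreases strictly along it, which contradicts periodicity.

(iii)$\implies$(i) is clear. Finally, assume (ii) and the compactness of $J$. A solution starting in $\dom A$ is bounded and has bounded speed. Its range is relatively compact, because $x(t)=J(x(t)-\dot x(t))$ almost everywhere. If $\|x(t)\|$ had a positive limit, then (ii), applied to the closure of the range, would give $Q(x(t))\le Q(x(0))-t$ for all $t$. This is impossible, so $x(t)\to0$. The other solutions follow by density and nonexpansiveness.
\end{proof}

\begin{remark}
By Lemma \ref{fitz}(a), if $x(\cdot)$ is a harmonic solution, so is $\varepsilon x(\cdot)$ for $0\le\varepsilon\le1$. Hence, when $J$ is compact, local and global asymptotic stability are the same property.
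\end{remark}

\section{Global characterizations in finite dimensions}\label{fin}

Throughout this section $\dim H=n<\infty$. We first extract from $A$ a linear system, and then solve Lyapunov's matrix equation for it. No differentiation of $A$ is involved.

\begin{proposition}\label{cert}
Assume that $0\in\ri Z$ and that every harmonic solution is constant. Put $Y=\spn Z$. There are vectors $q_1,\dots,q_k$ with $0\le k\le n$, a symmetric positive semidefinite $P$, and a subspace $F\subset Y^\perp$ with the following properties:
\begin{itemize}
\item[(a)] $P$ and the forms $\ip{q_j}{\cdot}$ vanish on $F$;
\item[(b)] for every $(x,v)\in A$,
\begin{equation}\label{ell}
\ell(x,v):=\big(\ip xv,\ip{q_1}v,\dots,\ip{q_k}v,\ip{Px}v\big)\lexge0,
\end{equation}
and $\ell(x,v)=0$ implies $x\in Y$ and $v\in F$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a linear part of the graph.}
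Let $\cK=\R_+\co\cN$ and $\cL=\cK\cap(-\cK)$. Then $\cK$ is a convex cone and $\cL$ is a subspace of $H\times H$. Since $(0,0)\in\cN$, all small positive multiples of an element of $\cK$ lie in $\co\cN$. Apply this to a basis of $\cL$ and its negative. It follows that a symmetric neighborhood of the origin in $\cL$ lies in $\co\cN$. By Lemma \ref{fitz}(b),
\begin{equation}\label{nbh}
\text{a neighborhood of the origin in $\cL$ is contained in $\cN$.}
\end{equation}
In particular $\ip xv=0$ on $\cL$, and by polarization
\begin{equation}\label{iso}
\ip x{v'}+\ip{x'}v=0\qquad\text{for all }(x,v),(x',v')\in\cL .
\end{equation}
Moreover, Lemma \ref{fitz}(a) and the assumption $0\in\ri Z$ give
\begin{equation}\label{zero}
(y,0)\in\cK\iff y\in Y\iff(y,0)\in\cL .
\end{equation}

\emph{Step 2: the linear forms.}
Let $\mathcal V$ be the projection of $\cK$ onto the second factor, and choose $q_1,\dots,q_k$ by Lemma \ref{lexsep}. We claim that
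\begin{equation}\label{red}
(x,v)\in\cK\ \text{ and }\ \ip{q_j}v=0\text{ for all }j\quad\Longrightarrow\quad(x,v)\in\cL .
\end{equation}
Indeed, in this situation $-v\in\mathcal V$, so $(x',-v)\in\cK$ for some $x'$. Then $(x+x',0)\in\cK$, and \eqref{zero} gives $(-x-x',0)\in\cK$. Adding $(x',-v)$, we obtain $(-x,-v)\in\cK$.

\emph{Step 3: the quadratic form.}
Let $D$ be the projection of $\cL$ onto the first factor, and let $F=\{w\mid(0,w)\in\cL\}$. By \eqref{iso} and \eqref{zero}, $Y\subset D\subset F^\perp$. The forms $\ip{q_j}{\cdot}$ vanish on $F$, because $F\subset\mathcal V\cap(-\mathcal V)$. There is a unique linear map $S:D\to F^\perp$ such that
\[
\cL=\{(x,Sx+w)\mid x\in D,\ w\in F\},
\]
and its kernel is $Y$. Put $S_1=\pi_DS$ and $S_2=\pi_{D^\perp}S$. By \eqref{iso}, $S_1$ is skew. On $H=D\oplus D^\perp$ define
\[
M=\begin{pmatrix}S_1&-S_2^*\\ S_2&I\end{pmatrix},\qquad\text{so that }\ M|_D=S,\quad M+M^*=2\pi_{D^\perp}.
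\]
On $Y$ we have $M=M^*=0$. On $F$ we have $S_2^*=0$, hence $M=M^*=I$. Therefore $X=(Y\oplus F)^\perp$ is invariant under $M$.

We claim that all eigenvalues of $M|_X$ have positive real part. Suppose that $\xi+i\zeta$ is an eigenvector whose eigenvalue has nonpositive real part. The formula for $M+M^*$ shows that $\xi,\zeta\in D$ and that the eigenvalue is $i\omega$ with $\omega$ real. Thus $S\xi=-\omega\zeta$ and $S\zeta=\omega\xi$. Also $\omega\ne0$, since $X\cap\ker S=\{0\}$. By \eqref{nbh}, formula \eqref{circle} defines a nonconstant harmonic solution, a contradiction.

By Lyapunov's matrix theorem there is a symmetric positive definite $P$ on $X$ with $\ip{Px}{Mx}=\|x\|^2$ on $X$. Extend $P$ by zero on $Y\oplus F$. Then (a) holds. If $(x,v)\in\cL$, then $x'=x-\pi_Yx$ belongs to $D\cap X$ and $v\in Mx'+F$. Consequently
\begin{equation}\label{lyap}
\ip{Px}v=d(x,Y)^2\qquad\text{for all }(x,v)\in\cL .
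\end{equation}

\emph{Step 4: conclusion.}
Let $(x,v)\in A$. Then $\ip xv\ge0$. If equality holds, $(x,v)\in\cK$, so $(\ip{q_j}v)_j\lexge0$. If these entries also vanish, \eqref{red} and \eqref{lyap} give $\ip{Px}v=d(x,Y)^2\ge0$. If this is zero too, then $x\in Y$ and $v\in Sx+F=F$.
\end{proof}

We want to combine the entries of $\ell$ into one function. The difficulty is that $A$ is unbounded near the boundary of its domain, so the limiting directions of large velocities must be controlled as well. A relative interior point of the domain serves this purpose.

Keep the setting of Proposition \ref{cert}. Put $H_0=\spn(\dom A)$, fix $z\in\ri(\co\dom A)$, and define
\[
\begin{aligned}
U_j(x)&=\ip{q_j}x\quad(1\le j\le k),&\qquad U_{k+1}(x)&=\tfrac12\ip{Px}x,\\
U_{k+2}(x)&=\ip{G(\pi_Yx)}{\pi_Fx},&U_{k+3}(x)&=-\ip zx .
\end{aligned}
\]
Set $g_0(x,v)=\ip xv$. For $j\ge1$, $j\ne k+2$, set $g_j(x,v)=\ip{\nabla U_j(x)}v$. Finally set
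\[
g_{k+2}(x,v)=\ip{G(\pi_Yx)}{\pi_Fv}-\|\pi_Fx\|\,\|\pi_Yv\| .
\]
All the $g_j$ are continuous, and positively homogeneous in $v$. Since $G$ is nonexpansive,
\begin{equation}\label{dini}
D^+U_j(x;-v)\le-g_j(x,v)\qquad(1\le j\le k+3).
\end{equation}
If $Z=\{0\}$, then $U_{k+2}$ and $g_{k+2}$ vanish identically.

\begin{lemma}\label{closure}
Let $\Gamma$ be the closure of $\{(x,v/(1+\|v\|))\mid(x,v)\in A,\ v\in H_0\}$.
\begin{itemize}
\item[(a)] If $(x,w)\in\Gamma$ and $x\notin Z$, then $(g_0,\dots,g_{k+3})(x,w)\lexg0$.
\item[(b)] For each $(x,v)\in A$ there are $w$ and $\theta\ge1$ such that $(x,w)\in\Gamma$ and $g_j(x,v)=\theta g_j(x,w)$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose first that $\|w\|<1$. Since the graph is closed, $w=v/(1+\|v\|)$ with $v\in Ax$. By Proposition \ref{cert}, we need only consider the case $\ell(x,v)=0$, in which $x\in Y$ and $v\in F$. Monotonicity, applied to $(x,v)$ and $(Jx,Gx)$, then gives
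\[
g_{k+2}(x,v)=\ip{Gx}v\ge\|Gx\|^2>0 .
\]

Suppose now that $\|w\|=1$. Then $w$ is a limiting direction of velocities whose norms tend to infinity. Monotonicity gives $\ip w{x-y}\ge0$ for all $y\in\dom A$. In particular $g_0(x,w)\ge0$, and we may assume equality. Then
\begin{equation}\label{normal}
\ip wy\le0\qquad\text{for all }y\in\dom A .
\end{equation}
Thus $\ip y{u-w}\ge0$ for all $(y,u)\in A$, and $w\in A0$ by maximality. Apply Proposition \ref{cert} to $(0,w)$. It shows that $(\ip{q_j}w)_j\lexge0$, with equality only if $w\in F$. In that case $g_{k+1}(x,w)=0$, and \eqref{normal} gives
\[
g_{k+2}(x,w)=-\ip{J(\pi_Yx)}w\ge0,\qquad g_{k+3}(x,w)=-\ip zw>0 .
\]
The last inequality is strict because $w\in H_0\setminus\{0\}$ and $z$ is interior to $\co\dom A$ in $H_0$.

(b) By maximality, $Ax+H_0^\perp=Ax$. In particular $H_0^\perp\subset A0$. Applying \eqref{ell} to $(0,\pm u)$ with $u\in H_0^\perp$, we get $H_0^\perp\subset F$. For $x\in\dom A$, the vectors $x$, $z$ and $G(\pi_Yx)$ lie in $H_0$. Together with Proposition \ref{cert}(a), this gives $g_j(x,v)=g_j(x,v_0)$, where $v_0=\pi_{H_0}v\in Ax$. Take $\theta=1+\|v_0\|$ and $w=v_0/\theta$.
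\end{proof}

We shall use the notation
\begin{equation}\label{sigma}
s=\|x\|^2,\qquad\delta=d(x,Z)^2\le s,\qquad\sigma=\frac{\delta}{(1+s)^2}\le\frac14 .
\end{equation}
The function $\sigma$ vanishes exactly on $Z$ and tends to $0$ at infinity. So $\Gamma$, $\sigma$ and the $g_j$ satisfy the hypotheses of Lemma \ref{weights}. We can now prove the two main theorems.

\begin{theorem}\label{finite}
Let $A$ be maximally monotone on $H$, with $\dim H=n$ and $0\in A0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] the origin is asymptotically stable;
\item[(ii)] the only harmonic solution is $0$;
\item[(iii)] there are $q_1,\dots,q_k\in H$, $0\le k\le n$, and a symmetric $P$ such that
\[
\big(\ip xv,\ip{q_1}v,\dots,\ip{q_k}v,\ip{Px}v\big)\lexg0\qquad\text{for all }(x,v)\in A\text{ with }x\ne0;
\]
\item[(iv)] for every compact $K\subset H\setminus\{0\}$ there is a strongly convex quadratic polynomial $Q$ such that $\ip{\nabla Q(x)}v\ge1$ for all $x\in K$ and all $v\in Ax$.
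\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{hilbert} gives (i)$\iff$(ii) and (iv)$\implies$(ii). Under (ii) we have $Z=Y=\{0\}$, so Proposition \ref{cert} gives (iii).

(ii)$\implies$(iv). Choose $\tau>0$ with $\sigma\ge\tau$ on $K$, and take the $\varepsilon_j$ of Lemma \ref{weights}(a). The polynomial $Q=\frac12\|x\|^2+\sum\varepsilon_jU_j$ is quadratic and strongly convex. By compactness and Lemma \ref{closure}(b), $\ip{\nabla Q(x)}v$ has a positive lower bound for $x\in K$ and $v\in Ax$. Multiply $Q$ by a constant.

(iii)$\implies$(ii). A nonzero harmonic solution never meets $0$. Along it, each entry of the vector in (iii), taken at $v=-\dot x$, is continuous and has mean zero. The first entry is nonnegative, so it vanishes identically. The same argument then applies to each following entry in turn. The vector is therefore zero, a contradiction.
\end{proof}

\begin{remark}
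If $A$ is odd, the cone $\cK$ is a subspace and one can take $k=0$. The linear forms are needed only for one-sided effects, such as those of diodes.
\end{remark}

An operator is \emph{semialgebraic} if its graph is. The functions $U_j$ do not depend on the compact set $K$. For semialgebraic operators, this allows their weights to be chosen as polynomials.

\begin{theorem}\label{poly}
Let $A$ be maximally monotone and semialgebraic on $\R^n$, with $Z=A^{-1}(0)\neq\emptyset$. The following statements are equivalent:
\begin{itemize}
\item[(i)] every solution converges;
\item[(ii)] every harmonic solution is constant;
\item[(iii)] there are an integer $N\ge1$ and a locally Lipschitz semialgebraic $V:\R^n\to\R$ such that $V=0$ on $Z$, $V\ge d(\cdot,Z)^2$, and
\begin{equation}\label{decay}
D^+V(x;-v)\le-d(x,Z)^{2N}\qquad\text{for all }(x,v)\in A .
\end{equation}
\end{itemize}
In particular $(V,d(\cdot,Z)^{2N})$ is then a $0$-Lyapunov pair. If $Z=\{0\}$, the function in \emph{(iii)} can be chosen to be a strongly convex polynomial of the form
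\begin{equation}\label{form}
V(x)=\alpha(\|x\|^2)+\beta(\|x\|^2)\ip{Px}x+\ip{q(\|x\|^2)}x,
\end{equation}
where $P$ is symmetric and $\alpha,\beta:\R\to\R$ and $q:\R\to\R^n$ are polynomials.
\end{theorem}

\begin{proof}
(i)$\implies$(ii) is clear. Under (iii), $d(x(t),Z)^{2N}$ is integrable along each solution. The solution is bounded, so it has a cluster point in $Z$. Its distance to that point is nonincreasing, and (i) follows.

(ii)$\implies$(iii). Translate so that $0\in\ri Z$. The set $\Gamma$ and the functions $\sigma$, $U_j$, $g_j$ are semialgebraic. Apply Lemma \ref{weights}(b), multiply the inequality by $\sigma$, and use Lemma \ref{closure}(b). After renaming the exponents, we obtain integers $N_j,N\ge2$ such that
\begin{equation}\label{sum}
\sigma g_0(x,v)+\sum_{j=1}^{k+3}\sigma^{N_j}g_j(x,v)\ge\sigma^N\qquad\text{for all }(x,v)\in A .
\end{equation}
For $x\in Z$ both sides are zero.

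Let $R=2\max\{N,N_1,\dots,N_{k+3}\}$. For $\lambda>0$ consider the polynomial
\[
\Phi(\delta,s,u)=\lambda\,\delta(1+s)^R+\sum_{j=1}^{k+3}\delta^{N_j}(1+s)^{R-2N_j}u_j .
\]
Define $V(x)=\Phi(\delta,s,U_1(x),\dots,U_{k+3}(x))$, with $\delta$ and $s$ as in \eqref{sigma}. This function is semialgebraic, locally Lipschitz, and zero on $Z$.

We have $\delta\le s$ and $|U_j(x)|\le c(1+s)$. Hence, at these arguments, the sum in $\Phi$ and its partial derivatives in $\delta$ and $s$ are bounded in absolute value by
\[
c'\delta(1+s)^R,\qquad c'(1+s)^R,\qquad c'\delta(1+s)^{R-1},
\]
respectively, where $c'$ does not depend on $x$ or $\lambda$. For $\lambda$ large it follows that, for all $x$,
\[
V\ge\delta,\qquad\partial_\delta\Phi\ge0,\qquad2\partial_s\Phi\ge\sigma(1+s)^R .
\]
Also $\partial_{u_j}\Phi=\sigma^{N_j}(1+s)^R\ge0$.

Let $(x,v)\in A$. The derivative of $\delta$ in the direction $-v$ is $-2\ip{x-\pi_Zx}v$, which is nonpositive by monotonicity. The derivative of $s$ is $-2g_0(x,v)\le0$. The chain rule, \eqref{dini} and \eqref{sum} now give
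\[
D^+V(x;-v)\le-(1+s)^R\Big(\sigma g_0+\sum_j\sigma^{N_j}g_j\Big)\le-(1+s)^{R-2N}\delta^N\le-\delta^N .
\]
This is \eqref{decay}.

If $Z=\{0\}$, then $\delta=s$ and $U_{k+2}=0$, so $V$ is a polynomial of the form \eqref{form}. The Hessian of $x\mapsto s(1+s)^R$ is at least $2(1+s)^RI$. The other terms of $V$ have degree at most $2R$, so their Hessians are bounded by a constant times $(1+s)^R$. A further increase of $\lambda$ makes $V$ strongly convex.
\end{proof}

When the graph is a cone, a single sphere determines everything, and semialgebraicity is not needed.

\begin{corollary}\label{conic}
Let $A$ be maximally monotone on a finite-dimensional space, and assume that its graph is a cone. The origin is asymptotically stable if and only if there are a symmetric $P$, a vector $q$ and $a>0$ such that the $C^1$ function
\[
V(x)=\ip{Px}x+\|x\|\ip qx
\]
satisfies $V\ge\|\cdot\|^2$ and $\ip{\nabla V(x)}v\ge aV(x)$ for all $(x,v)\in A$. In this case $(V,0)$ is an $a$-Lyapunov pair.
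\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{crit}. For necessity, apply Theorem \ref{finite}(iv) to the unit sphere. It gives $Q(x)=\ip{P_0x}x+\ip qx$ with $P_0$ positive definite. Put $P=P_0+(1+\|q\|)I$. Then $V\ge\|\cdot\|^2$, and for $\|x\|=1$,
\[
\nabla V(x)=\nabla Q(x)+\big(2+2\|q\|+\ip qx\big)x .
\]
Thus $\ip{\nabla V(x)}v\ge1$ if $\|x\|=1$ and $v\in Ax$. By homogeneity, $\ip{\nabla V(x)}v\ge\|x\|^2$ on the whole graph. Take $a=1/(\|P\|+\|q\|)$.
\end{proof}

We return to the system \eqref{lcs}. It is \emph{passive with positive definite storage} if, for some symmetric positive definite matrix $\mathsf K$,
\[
\rho(x,u):=u^{\top}(\mathsf Cx+\mathsf Du)-x^{\top}\mathsf K(\mathsf Ax+\mathsf Bu)\ge0\qquad\text{for all }(x,u).
\]
Its state trajectories are understood as the solutions of \eqref{inc} with
\[
Ax=\{-\mathsf Ax-\mathsf Bu\mid0\le u\perp\mathsf Cx+\mathsf Du\ge0\}.
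\]

\begin{corollary}\label{corlcs}
Assume that \eqref{lcs} is passive with positive definite storage $\mathsf K$. The origin is asymptotically stable if and only if, for some symmetric $P$, some $q$ and some $a>0$, the function
\[
V(x)=x^{\top}Px+\sqrt{x^{\top}\mathsf Kx}\;q^{\top}x
\]
is positive definite and satisfies $\nabla V(x)^{\top}(\mathsf Ax+\mathsf Bu)\le-aV(x)$ whenever $0\le u\perp\mathsf Cx+\mathsf Du\ge0$.
\end{corollary}

\begin{proof}
The graph of $A$ is a cone. By Corollary \ref{conic}, it suffices to check that $A$ is maximally monotone for the inner product $x^{\top}\mathsf Kx'$. This link with passivity is known (see \cite{CS}); we give the short argument.

Take two points of the graph, and write $y=\mathsf Cx+\mathsf Du$. Their differences satisfy
\[
\Delta x^{\top}\mathsf K\Delta v=\rho(\Delta x,\Delta u)-\Delta u^{\top}\Delta y\ge0,
\]
since complementarity gives $\Delta u^{\top}\Delta y\le0$. So $A$ is monotone.

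As $\rho(x,0)\geq0$, the matrix $\mathsf R=(I-\mathsf A)^{-1}$ exists. The inclusion $b\in x+Ax$ is solvable if the complementarity problem
\[
0\le u\perp\mathsf C\mathsf Rb+\mathsf Gu\ge0,\qquad\mathsf G=\mathsf D+\mathsf C\mathsf R\mathsf B,
\]
is solvable. With $x_u=\mathsf R\mathsf Bu$ we have $u^{\top}\mathsf Gu=\rho(x_u,u)+x_u^{\top}\mathsf Kx_u\ge0$. A feasible linear complementarity problem with a positive semidefinite matrix is solvable \cite[Theorem 3.1.2]{Cottle}.

If this problem were infeasible, Farkas' lemma would give $u\ge0$ with $\mathsf G^{\top}u\le0$ and $u^{\top}\mathsf C\mathsf Rb<0$. Then $u^{\top}\mathsf Gu\le0$, so $\mathsf Bu=0$ and $\rho(0,u)=0$. Thus $\rho(\cdot,u)$ is minimal at $0$, which gives $\mathsf C^{\top}u=\mathsf K\mathsf Bu=0$, a contradiction. Hence $I+A$ is onto.
\end{proof}

\section{Examples}\label{examples}

Below, $\Omega$ is the rotation by a right angle in $\R^2$, or a direct sum of such rotations.

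\begin{example}[A single quadratic is not enough]
On $\R^2$ let $Ax=\Omega x+x^+$, where $x^+$ is the componentwise positive part. This is the passive LCS $\dot x=-\Omega x-u$, $0\le u\perp u-x\ge0$. A harmonic solution stays in the negative quadrant and satisfies $\dot x=-\Omega x$, so it is zero. The origin is therefore asymptotically stable. For every symmetric $P$,
\begin{equation}\label{trace}
\sum_{x\in\{-e_1,-e_2\}}\ip{Px+q}{Ax}=-\ip q{\Omega(e_1+e_2)} .
\end{equation}
A global quadratic Lyapunov function is minimal at $0$, so it has $q=0$. By \eqref{trace}, its derivative cannot be negative at both points. Hence $Q$ must depend on $K$ in Theorem \ref{finite}(iv), and the term containing $q$ cannot be removed from Corollary \ref{corlcs}.

The $\ell^2$-sum of infinitely many copies of this system is monotone, Lipschitz and exponentially stable. Identity \eqref{trace} holds in each block for every bounded self-adjoint $P$, and its right-hand side tends to zero along the blocks. So the compact set in Theorem \ref{hilbert}(ii) cannot be replaced by the unit sphere.
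\end{example}

\begin{example}[The number of linear forms]
Let $n$ be even and $L_j=\spn\{e_{j+1},\dots,e_n\}$. For $1\le j\le n$, let $B_j$ be the closed unit ball of $L_{j-1}$ centered at $e_j$. Put
\[
\Theta=\co(B_1\cup\dots\cup B_n),\qquad Ax=\Omega x+x-\pi_{\Omega^{-1}\Theta}(x).
\]
This operator is maximally monotone and semialgebraic, and $\cN=\{(x,\Omega x)\mid\Omega x\in\Theta\}$. The nonzero elements of $\Theta$ are lexicographically positive. The velocities of a harmonic solution come in opposite pairs, so the only harmonic solution is $0$.

Suppose that Theorem \ref{finite}(iii) holds with $k\le n-2$. If $q_1,\dots,q_{j-1}$ are orthogonal to $L_{j-1}$, then $\ip{q_j}{\cdot}\ge0$ on $B_j$, which forces $q_j\perp L_j$. By induction, all the $q_j$ are orthogonal to the $\Omega$-invariant plane $L_{n-2}$. Hence $\ip{Px}{\Omega x}>0$ whenever $\Omega x\in B_{n-1}\setminus\{0\}$, and so on an open half of this plane. This is impossible, since the form has trace zero on the plane. Thus $k\ge n-1$, and the bound $k\le n$ is optimal to within one in even dimensions.
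\end{example}

\begin{example}[Smoothness does not replace semialgebraicity]
Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. The planar field $Ax=\Omega x+\varphi(x_1)e_1$ is monotone and $C^\infty$. Its only harmonic solution is $0$, so it is asymptotically stable.

Suppose that a polynomial $V$ satisfies $\ip{\nabla V(x)}{Ax}>0$ for small $x\neq0$. The polynomial $p(x)=\ip{\nabla V(x)}{\Omega x}$ is positive for small $x$ with $x_1<0$, so it is nonzero. Since $\varphi$ is flat at $0$, the lowest nonzero homogeneous part of $p$ is nonnegative. But this part is an angular derivative and has mean zero on circles, a contradiction.
\end{example}

\begin{example}[Non-isolated equilibria]
Let $m\ge2$, let $y_1,\dots,y_{2m}$ be the consecutive vertices of a regular polygon inscribed in the unit circle, and let $\Theta=\co\{(y_j,(-1)^j)\mid1\le j\le 2m\}\subset\R^2\times\R$. Define $A$ on $\R^2\times\R$ by
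\[
(u,r)\in A(y,t)\iff(u,t)=(y,r)-\pi_\Theta(y,r).
\]
Exchanging $t$ and $r$ preserves the pairing, so $A$ is maximally monotone. It is also semialgebraic. Since $0\in\Theta$, lossless pairs satisfy $u=0$, $t=0$ and $(y,r)\in\Theta$. Hence harmonic solutions are constant, and all solutions converge by Theorem \ref{poly}.

The points $(y_j,0)$ are not in $\Theta$, so they are not equilibria. Moreover $(0,(-1)^j)\in A(y_j,0)$. If a polynomial $Q$ satisfies $\ip{\nabla Q(x)}v>0$ at these $2m$ pairs, then $\partial_tQ(\cdot,0)$ changes sign at least $2m$ times on the unit circle. So $\deg Q\ge m+1$. Thus, already in $\R^3$, Theorem \ref{finite}(iv) has no analogue with a fixed degree for compact subsets of $H\setminus Z$. This is why the resolvent term $U_{k+2}$ appears in the proof of Theorem \ref{poly}.
\end{example}

\begin{thebibliography}{99}

\bibitem{AHN} S.~Adly, A.~Hantoute, and B.~T. Nguyen. Invariant sets and Lyapunov pairs for differential inclusions with maximal monotone operators. \emph{J. Math. Anal. Appl.}, 457:1017--1037, 2018.

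\bibitem{AHT12} S.~Adly, A.~Hantoute, and M.~Th\'era. Nonsmooth Lyapunov pairs for infinite-dimensional first-order differential inclusions. \emph{Nonlinear Anal.}, 75:985--1008, 2012.

\bibitem{AHT13} S.~Adly, A.~Hantoute, and M.~Th\'era. Local nonsmooth Lyapunov pairs for first-order evolution differential inclusions. arXiv:1305.3737, 2013.

\bibitem{AE} A.~A. Ahmadi and B.~El Khadir. A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function. \emph{Systems Control Lett.}, 121:50--53, 2018.

\bibitem{AKP} A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. In \emph{Proc. 50th IEEE Conference on Decision and Control}, 2011.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

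\bibitem{Brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, Amsterdam, 1973.

\bibitem{CPS} M.~K. Camlibel, J.-S. Pang, and J.~Shen. Lyapunov stability of complementarity and extended systems. \emph{SIAM J. Optim.}, 17:1056--1101, 2006.

\bibitem{CS} M.~K. Camlibel and J.~M. Schumacher. Linear passive systems and maximal monotone mappings. \emph{Math. Program.}, 157:397--420, 2016.

\bibitem{CLS} F.~H. Clarke, Yu.~S. Ledyaev, and R.~J. Stern. Asymptotic stability and smooth Lyapunov functions. \emph{J. Differential Equations}, 149:69--114, 1998.

\bibitem{Cottle} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, Boston, 1992.

\bibitem{DS} C.~M. Dafermos and M.~Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \emph{J. Funct. Anal.}, 13:97--106, 1973.

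\bibitem{DuS} A.~Duvall and E.~D. Sontag. A remark on omega limit sets for non-expansive dynamics. arXiv:2404.02352, 2024.

\bibitem{Fitz} S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.

\bibitem{HW} M.~Hausner and J.~G. Wendel. Ordered vector spaces. \emph{Proc. Amer. Math. Soc.}, 3:977--982, 1952.

\bibitem{HL} T.~Holding and I.~Lestas. Stability and instability in saddle point dynamics, Part II: The subgradient method. arXiv:1707.07351, 2017.

\bibitem{KS} M.~Kocan and P.~Soravia. Lyapunov functions for infinite-dimensional systems. \emph{J. Funct. Anal.}, 192:342--363, 2002.

\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{LPPT} A.~Lor\'ia, E.~Panteley, D.~Popovi\'c, and A.~R. Teel. A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems. \emph{IEEE Trans. Automat. Control}, 50:183--198, 2005.

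\bibitem{MM} M.~Malisoff and F.~Mazenc. \emph{Constructions of Strict Lyapunov Functions}. Springer, London, 2009.

\bibitem{Peet} M.~M. Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. \emph{IEEE Trans. Automat. Control}, 54:979--987, 2009.

\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

\bibitem{STH} M.~Souaiby, A.~Tanwani, and D.~Henrion. Cone-copositive Lyapunov functions for complementarity systems: converse result and polynomial approximation. \emph{IEEE Trans. Automat. Control}, 67, 2022. arXiv:2104.06360.

\bibitem{Sul} D.~Sullivan. Cycles for the dynamical study of foliated manifolds and complex manifolds. \emph{Invent. Math.}, 36:225--255, 1976.

\end{thebibliography}

\end{document}
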